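# Asymptotically efficient model selection for high-dimensional linear regression with dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal greedy algorithm (OGA), stopped by a high-dimensional information criterion, is known to attain good prediction rates with dependent observations, provided the penalty exceeds a level set by the unknown noise. We establish the sharper property that Shibata proved for AIC in autoregression. A new criterion stops OGA at a model whose prediction loss, divided by the smallest loss on the same OGA path, tends to one. This holds for $p\gg n$ and correlated regressors, under polynomial decay, exponential decay and strong sparsity alike. The criterion contains no unknown constant, does not split the sample, and does not estimate the error variance or the serial dependence.

## 1. Introduction

Many forecasting problems require a model to be chosen from far more candidate variables than there are observations. The usual formulation is
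$$
y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}
$$
The regressors may include lagged responses, and the errors may be serially correlated. Let $\mathbf x_t=(x_{t1},\dots,x_{tp})^\top$ and $\Gamma=E(\mathbf x_t\mathbf x_t^\top)$, scaled so that $\Gamma_{jj}=1$. Let $|\beta_{(1)}|\ge|\beta_{(2)}|\ge\cdots$ be the ordered coefficients. Three kinds of sparsity are commonly considered. The first two are polynomial decay,
$$
|\beta_{(j)}|\asymp j^{-\gamma},\qquad\gamma>1, \tag{1.2}
$$
and exponential decay,
$$
|\beta_{(j)}|\asymp e^{-\alpha j},\qquad\alpha>0. \tag{1.3}
$$
The third is strong sparsity, in which few coefficients are nonzero.

Building on Ing and Lai (2011), Ing (2020) ranks the variables by OGA and chooses the number of iterations by a high-dimensional Akaike criterion (HDAIC). He obtains prediction rates that adapt to all three kinds of sparsity. The bounds hold up to unspecified constants, and the penalty must exceed a threshold that depends on the noise. He also observes that the criterion is hard to implement when the order of magnitude of the noise is unknown.

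Much more is known when the variables have a natural order. Shibata (1980) showed that AIC is *asymptotically efficient* in autoregression: its loss is asymptotically that of the best order. See also Li (1987) and Ing and Wei (2005). To state the analogue for OGA, let $\hat\beta_m$ be the fit after $m$ iterations, and let $\mathcal L_m=(\hat\beta_m-\beta)^\top\Gamma(\hat\beta_m-\beta)$ be its conditional mean squared prediction error. A rule $\hat m\le K$ is efficient if
$$
\frac{\mathcal L_{\hat m}}{\min_{1\le m\le K}\mathcal L_m}\longrightarrow1\quad\text{in probability}. \tag{1.4}
$$
The denominator belongs to an oracle that knows $\beta$ and $\Gamma$ and sees the same sample.

The classical argument does not give (1.4). The candidate models are now chosen from the data, so the cost of a variable depends on why it was chosen. A variable chosen for its noise costs order $\log p/n$, and one chosen for its signal costs far less. Under dependence, the first cost involves $p$ unknown long-run variances.

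In this paper we construct a rule satisfying (1.4). It rests on two facts.

1. Nearly every OGA iteration either lowers or raises the loss by almost exactly the amount by which it lowers the mean squared residual.
2. The sign can be read from the data. Noise enters the path in small clusters, whose first members arrive within a very narrow band just above an observable noise floor. A small cluster of signal variables rarely starts in that band.

The resulting noise-floor information criterion (NFIC) penalizes only those clusters. It is efficient under each of the three kinds of sparsity, without being told which one holds.

Section 2.1 gives the assumptions, and Section 2.2 proves the first fact. Section 3.1 defines NFIC and states the main theorem. Section 3.2 compares it with earlier work and computes the exact inefficiency of HDAIC in a basic model. The main theorem is proved in Section 3.3, and Section 4 concludes. Technical results are in the Appendix.

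## 2. Asymptotic Theory of the OGA Path

### 2.1. Models and Assumptions

Let $Y$ be the response vector, and let $X_1,\dots,X_p$ be the columns of the design matrix $X$. OGA starts from $\hat J_0=\emptyset$. Given $\hat J_m$, let $r_m$ be the least squares residual of $Y$ on these variables, and define the scores
$$
t_{m,j}=|X_j^\top r_m|/\|X_j\|.
$$
The next variable $\hat j_{m+1}$ maximizes $t_{m,j}$, and $\hat J_{m+1}=\hat J_m\cup\{\hat j_{m+1}\}$. The *entry score* and the *gain* of step $i$ are
$$
s_i=\max_jt_{i-1,j},\qquad g_i=\|r_{i-1}\|^2-\|r_i\|^2 .
$$

Put $\ell=\log p$ and $\tau=\ell^{1/2}$. Throughout we assume $p\ge n$ and $\ell^6=o(n)$, and we run
$$
K=\lfloor n^{1/2}\ell^{-3}\rfloor
$$
iterations. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\Gamma_J$ for a principal submatrix and $\hat\Gamma=X^\top X/n$. The constant $\kappa\ge1$ is fixed. Everything else may vary with $n$, so the conclusions are uniform over the models considered.

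**(C1)** $\ \max_j\sum_l|\Gamma_{jl}|\log^4(e/|\Gamma_{jl}|)\le\kappa$, and $\|\Gamma_J^{-1}\|_\infty\le\kappa$ for every $J$.

**(C2)** $\ P\{\max_{j,l}|\hat\Gamma_{jl}-\Gamma_{jl}|\le\kappa(\ell/n)^{1/2}\}\to1$.

**(C3)** There are a scale $\omega=\omega_n>0$ and a covariance matrix $\Omega$, with $\min_j\Omega_{jj}\ge1/\kappa$ and $\lambda_{\max}(\Omega)\le\kappa$, such that
$$
\xi=(\omega\sqrt n)^{-1}\sum_{t=1}^n\mathbf x_t\varepsilon_t
$$
has the following property. For each fixed $d$ and all large $n$, every subvector $\xi_J$ with $|J|\le d$ can be coupled with $\zeta_J\sim N(0,\Omega_J)$ so that
$$
P(\|\xi_J-\zeta_J\|_\infty>\ell^{-2})\le p^{-d}.
$$

**(C4)** With $\lambda_n=\omega(\ell/n)^{1/2}$, we have $\sum_j\min(|\beta_j|/\lambda_n,1)\le K$.

The first half of (C1) is slightly stronger than absolute summability of the correlations. The second half amounts to the eigenvalue bound and condition (A5) of Ing (2020), imposed on sets of all sizes. Together they place the eigenvalues of $\Gamma$ in $[1/\kappa,\kappa]$.

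For example, (C1) holds if $\lambda_{\min}(\Gamma)$ is bounded below and $|\Gamma_{jl}|\le C(1+|j-l|)^{-a}$, $a>1$, in some unknown ordering. This is because the inverses inherit the same decay (Jaffard, 1990).

Condition (C2) is Ing's concentration assumption. Condition (C3) is a normal approximation for finitely many coordinates at a time, with $\omega$ and $\Omega$ unknown. If $\omega$ is bounded below and $\ell=n^{o(1)}$, then (C4) holds under (1.2), under (1.3), and whenever at most $K$ coefficients are nonzero.

**Example 1** (Arbitrary exogenous errors). Let $\{\mathbf x_t\}$ be a centered stationary Gaussian process. As in Basu and Michailidis (2015), suppose the eigenvalues of its spectral density matrix are bounded above and away from zero. Then (C2) follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Let the errors be any nonzero sequence independent of the regressors. Conditionally on the errors, $\xi$ is exactly Gaussian, and (C3) holds with $\omega^2=n^{-1}\sum_t\varepsilon_t^2$. The errors may have long memory, unit roots or infinite variance. Our results apply conditionally, and hence unconditionally.

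**Example 2** (Gaussian ARX models). Let $\{(\mathbf x_t,\varepsilon_t)\}$ be centered, stationary and Gaussian, with uniformly bounded coordinate spectral densities, and assume (C1). Suppose $\varepsilon_t$ has fixed variance $\sigma^2>0$ and is independent of $\{\mathbf x_s,\varepsilon_{s-1}:s\le t\}$. Again (C2) holds. With $\omega=\sigma$, the covariance of $\xi$ is $\Omega=\Gamma$.

For (C3) we use a theorem of Zaitsev (1986). Suppose a centered law on $\mathbb R^d$ has covariance $\Sigma$, and its cumulant generating function $\varphi$ is analytic for complex $\|z\|<1/a$. Suppose also that $|\partial_u\partial_v^2\varphi(z)|\le a\|u\|\,v^\top\Sigma v$ there, for all real $u,v$. Then, for each $x>0$, the law can be coupled with $N(0,\Sigma)$ so that the distance exceeds $x$ with probability at most $C_d\exp\{-x/(C_da)\}$.

Here $\xi_j=G^\top Q_jG$, where $G$ is standard normal and $Q_j$ is symmetric, with rank at most $2n$ and spectral norm $O(n^{-1/2})$. Thus $\varphi(z)=-\frac12\log\det(I-2\sum_{j\in J}z_jQ_j)$ meets the hypothesis with $a=C_dn^{-1/2}$. Taking $x=\ell^{-2}$ gives (C3), since $\ell^3=o(n^{1/2})$.

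### 2.2. The Effect of One OGA Iteration

None of the procedures in this paper is affected by rescaling $Y$. In the analysis we therefore compute $r_m$, $s_m$ and $g_m$ from $Y/\omega$. Put
$$
\theta=\sqrt n\,\beta/\omega,\qquad\hat\theta_m=\sqrt n\,\hat\beta_m/\omega,\qquad v_m=\theta-\hat\theta_m,
$$
$$
L_m=v_m^\top\Gamma v_m=n\mathcal L_m/\omega^2,\qquad w_m=n^{-1/2}X^\top r_m=\xi+\hat\Gamma v_m .
$$
The vector $w_m$ vanishes on $\hat J_m$, and $v_m=\theta$ off $\hat J_m$. Constants $c,C>0$ depend only on $\kappa$, and on the constants of a sparsity condition when one is assumed. "With high probability" means with probability tending to one.

Set
$$
\rho=\max(e^{-\tau},\ \ell/\sqrt n).
$$
Let $\mathcal G$ be the graph joining $j$ and $l$ when $|\Gamma_{jl}|>\rho/2$. Let $B_j$ be the ball about $j$ of radius $h=\lceil\ell^{1/4}\rceil$ in this graph. By (C1),
$$
|B_j|\le(2\kappa e^\tau)^h=p^{o(1)}. \tag{2.1}
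$$
Define the nonrandom sets
$$
S=\{j:|\theta_j|>1/\ell\},\qquad\mathcal N=\bigcup_{j\in S}B_j .
$$
Call step $i$ *genuine* if $\hat j_i\in\mathcal N$, and *spurious* otherwise. Put $\chi_i=-1$ for a genuine step and $\chi_i=1$ for a spurious one.

**Theorem 2.1.** *Assume (C1)–(C4) and fix $\epsilon>0$. With high probability, all but at most $|S|\ell^{-4}$ of the steps $i\le K$ satisfy*
$$
|L_i-L_{i-1}-\chi_ig_i|\le\epsilon g_i. \tag{2.2}
$$
*The remaining steps satisfy (2.2) with $C_\epsilon\ell$ added to the right side.*

**Proof.** We work on the events of (C2) and Lemma A.2(iii). On these events $\|\xi\|_\infty\le C\tau$, and $\|X_j\|/\sqrt n=1+O((\ell/n)^{1/2})$. Also $\|\hat\Gamma_J-\Gamma_J\|_\infty=o(1)$ uniformly over $|J|\le K$. All error terms below are uniform in the step.

Put $a_m=\max(\tau,\|v_m\|_\infty)$. By (C4), the set $\hat J_m\cup\{j:|\theta_j|>\tau\}$ has at most $2K$ elements. Outside it, $v_m$ has $\ell_1$-norm at most $K\tau$. Hence $\|v_m\|_1\le3Ka_m$, and also $\|v_m\|_1\le K\tau+C(KL_m)^{1/2}$. Since $K(\ell/n)^{1/2}\le\ell^{-5/2}$,
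$$
\|w_m-\xi-\Gamma v_m\|_\infty\le C\ell^{-5/2}\min\{a_m,\ \tau+(L_m/K)^{1/2}\}. \tag{2.3}
$$

We next show that
$$
s_{m+1}\asymp a_m\asymp\max\Big(\tau,\ \max_{j\notin\hat J_m}|\theta_j|\Big). \tag{2.4}
$$
For the second relation, restrict (2.3) to $J=\hat J_m$, where $w_m$ vanishes, and apply $\|\Gamma_J^{-1}\|_\infty\le\kappa$.

For the first relation, (2.3) and (C1) give $s_{m+1}\le Ca_m$ and $a_m\le C(s_{m+1}+\tau)$. It remains to prove $s_{m+1}\ge c\tau$. If $s_{m+1}\le\tau$, then $a_m\le C\tau$ and $\|\Gamma v_m\|_1\le CK\tau$. So only $o(p^{3/4})$ coordinates of $\Gamma v_m$ exceed one in absolute value. But $\lfloor p^{3/4}\rfloor$ coordinates of $\xi$ exceed $c\tau$ in absolute value, by Lemma A.2(iii). This proves (2.4). In particular,
$$
c\tau\le s_{i'}\le Cs_i\qquad(i\le i'\le K). \tag{2.5}
$$

Now fix $i$, and write $j=\hat j_i$ and $J=\hat J_{i-1}$. Define $u=u(j,J)$ by $u_j=1$, $u_J=-\Gamma_J^{-1}\Gamma_{Jj}$, and zero elsewhere. Define $\hat u$ in the same way from $\hat\Gamma$. Then
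$$
\|u\|_1\le C,\qquad\|\hat u-u\|_1=o(1),\qquad\hat u^\top\hat\Gamma\hat u\asymp1 .
$$
With $z=w_{i-1,j}$, the least squares update is
$$
\hat\theta_i-\hat\theta_{i-1}=(g_i/z)\hat u,\qquad g_i=z^2/(\hat u^\top\hat\Gamma\hat u)\asymp s_i^2 .
$$
Let $\nu=u^\top\xi$ and $\psi=u^\top\Gamma v_{i-1}$. Since $w_{i-1}$ vanishes on $J$, (2.3) and (2.4) give
$$
z=u^\top w_{i-1}=\nu+\psi+o(s_i). \tag{2.6}
$$
Expanding $L_i$ and using $\|\Gamma v_{i-1}\|_\infty\le Cs_i$, we obtain
$$
L_i-L_{i-1}=g_i\{1-2\psi/z+o(1)\}=g_i\{-1+2\nu/z+o(1)\}. \tag{2.7}
$$

Let $U_j$ be the set supplied by Lemma A.1 for the tolerance $\epsilon$. It lies in $B_j$ for large $n$. The vector $\Gamma u$ vanishes on $J$, and $v_{i-1}=\theta$ off $J$. Therefore
$$
|\nu|\le C\max_{l\in U_j}|\xi_l|+C\epsilon s_i,\qquad
|\psi|\le C\max_{l\in U_j}|\theta_l|+C\epsilon s_i, \tag{2.8}
$$
with $C$ independent of $\epsilon$.

If the step is spurious, then $U_j\cap S=\emptyset$, so $|\psi/z|\le C\epsilon$. If it is genuine, then $|\nu/z|\le C\epsilon$ unless $j$ belongs to
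$$
T_\epsilon=\Big\{j\in\mathcal N:\max_{l\in B_j}|\xi_l|>\epsilon\tau\Big\}.
$$
By (2.1) and Lemma A.2(i), $E|T_\epsilon|\le|S|p^{-c_\epsilon+o(1)}$. Thus, with high probability,
$$
|T_\epsilon|\le|S|\ell^{-4}. \tag{2.9}
$$
For the exceptional steps, $|\nu|\le C\tau$ gives $g_i|\nu/z|\le C\tau g_i^{1/2}\le\epsilon g_i+C_\epsilon\ell$. Insert these bounds in (2.7) and replace $\epsilon$ by $\epsilon/C$. $\square$

**Remark 1.** Theorem 2.1 identifies an ideal criterion,
$$
O_m=\|r_m\|^2+2\sum_{i\le m,\ i\text{ spurious}}g_i .
$$
Its increments are $\chi_ig_i$. For $m<m'$,
$$
\sum_{m<i\le m'}g_i=(v_m-v_{m'})^\top\hat\Gamma(v_m-v_{m'})\le C(L_m+L_{m'}).
$$
Hence, for each $\epsilon>0$, with high probability and for all $m,m'\le K$,
$$
|(L_m-L_{m'})-(O_m-O_{m'})|\le\epsilon(L_m+L_{m'})+C_\epsilon\ell\lfloor|S|\ell^{-4}\rfloor. \tag{2.10}
$$
The remaining task is to recognize spurious steps without knowing $\mathcal N$.

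## 3. Analysis of OGA+NFIC

### 3.1. Efficiency of OGA+NFIC

For each $1\le m\le K$, make the following definitions.

- The *noise floor* $f_m$ is the $\lceil m\ell^4\rceil$-th largest of the scores $t_{m,1},\dots,t_{m,p}$.
- Two variables of $\hat J_m$ are joined if $|X_j^\top X_l|>\rho\|X_j\|\|X_l\|$. The connected components are the *clusters* of $\hat J_m$. The *root* of a cluster is the member that OGA selected first.
- A cluster is *suspect* if it has at most $\ell^{1/8}$ members and the entry score of its root is at most $\bar f_m=(1+\ell^{-3/4})f_m$.

Let $I_m$ be the set of steps $i\le m$ for which $\hat j_i$ lies in a suspect cluster of $\hat J_m$. Define
$$
\mathrm{NFIC}(m)=\|r_m\|^2+2\sum_{i\in I_m}g_i,\qquad
\hat m=\arg\min_{1\le m\le K}\mathrm{NFIC}(m). \tag{3.1}
$$
The criterion needs one run of OGA and the sample correlations among the selected variables. Write $L^*=\min_{1\le m\le K}L_m$.

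**Theorem 3.1.** *Assume (C1)–(C4). There is $\Lambda\ge1$, depending only on $\kappa$, such that*
$$
L_{\hat m}\le\{1+o_p(1)\}L^*+o_p(H),\qquad H=\sum_j\theta_j^2\,1\{|\theta_j|\le\Lambda\tau\}. \tag{3.2}
$$
*Moreover, $\hat m$ is efficient in the sense of (1.4) in each of the following cases:*

*(i) the coefficients obey (1.2);*

*(ii) for some fixed $M$, $\ \sum_{j\in J}|\beta_j|\le M\max_{j\in J}|\beta_j|$ for every $J$;*

*(iii) $\min\{|\beta_j|:\beta_j\ne0\}/\lambda_n\to\infty$.*

**Remark 2.** Case (ii) is the exponential decay condition of Ing (2020), and it contains (1.3). It also contains every vector with at most $M$ nonzero entries, whatever their sizes. Efficiency is therefore uniform over such vectors, including those on the boundary of detectability. Shibata-type efficiency in the classical setting is not uniform (Kabaila, 2002). High dimension helps here because the largest noise scores fluctuate far less than any single score does.

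**Remark 3.** The bound (3.2) covers every coefficient vector satisfying (C4). Ing's general polynomial condition is
$$
\sum_{j\in J}|\beta_j|\le C\Big(\sum_{j\in J}\beta_j^2\Big)^{(\gamma-1)/(2\gamma-1)}\quad\text{for all }J .
$$
Taking $J=\{j:|\beta_j|\le\Lambda\lambda_n\}$ gives $\omega^2H/n=O(\lambda_n^{2-1/\gamma})$. For bounded $\omega$, the last term of (3.2), expressed as prediction error, is thus negligible beside his rate $(\ell/n)^{1-1/(2\gamma)}$.

**Remark 4.** The theorem also holds for forward stepwise regression, with $s_i=g_i^{1/2}$. The proofs use only three properties of the selection rule:

- $\|w_{i-1}\|_\infty\le\{1+O(\ell^{-2})\}s_i$;
- $|w_{i-1,\hat j_i}|\asymp s_i$;
- $|w_{i-1,\hat j_i}|=\{1+O(\ell^{-2})\}s_i$ when $\hat j_i$ is a root.

For forward regression, the first holds because projection shortens a column, and the second follows from (C1) and (C2). The third holds because the absolute sample correlations of a root with earlier variables sum to $O(\ell^{-2})$, by (C2) and (3.4) below.

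### 3.2. Some comparisons with existing results

Ing (2020) minimizes
$$
\mathrm{HDAIC}(m)=(1+s_am\ell/n)\|r_m\|^2/n .
$$
The next result gives the exact cost of the constant $s_a$ in a simple model. It is proved in Section A3.

**Proposition 3.1.** *Assume (C2) and (C3) with $\Gamma=\Omega=I$ and $\omega\to\omega_0\in(0,\infty)$. Suppose $n^{-1}\sum_t\varepsilon_t^2\to\sigma^2>0$ in probability. Let $p=\lceil n^a\rceil$ with $a\ge1$, and let $\beta_j=j^{-\gamma}$ with $\gamma>1$. Put*
$$
s^*=\Big(2-\frac1{a\gamma}\Big)\frac{\omega_0^2}{\sigma^2}.
$$
*If $\tilde m$ minimizes HDAIC over $1\le m\le K$, then, in probability,*
$$
\frac{L_{\tilde m}}{L^*}\to
\begin{cases}(s_a/s^*)^{1-1/(2\gamma)},&s_a>s^*,\\ \infty,&s_a<s^*.\end{cases}
$$

For mutually independent Gaussian AR(1) regressors and errors, with coefficients $\phi_x$ and $\phi_\varepsilon$, we have $\omega_0^2/\sigma^2=(1+\phi_x\phi_\varepsilon)/(1-\phi_x\phi_\varepsilon)$. Thus $s^*$ depends on both the sparsity and the dependence, and can be any positive number. No fixed $s_a$ keeps the inefficiency bounded over these models. NFIC is efficient in all of them.

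Other analyses of greedy selection, including Barron et al. (2008), Kozbur (2020) and Stankewitz (2024), give rates or oracle inequalities up to constant factors. The data-driven Lasso penalties of Kock, Pedersen and Sørensen (2024) adapt to dependence, also at the level of rates. Hold-out selection compares models fitted to part of the sample, and it needs the two parts to be nearly independent. The oracle in (1.4) uses the full sample.

Sharp constants are known for other procedures. Abramovich et al. (2006), Su and Candès (2016) and Guo et al. (2024) obtain them for orthogonal or isotropic designs with independent Gaussian errors. They concern the worst case over a class, whereas (1.4) concerns the given $\beta$ and the given sample. Bellec and Zhang (2021) select among Lipschitz estimators by Stein's unbiased risk estimate. OGA is discontinuous, and its search contributes degrees of freedom that this estimate omits (Tibshirani, 2015). We know of no earlier proof of (1.4) for OGA or forward regression with $p\gg n$.

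Three ingredients of NFIC have precedents.

- Calibrating a penalty from the noise-dominated part of the data is the idea behind the slope heuristics (Birgé and Massart, 2007; Arlot, 2019). In Proposition 3.1, however, the familiar rule of doubling the minimal penalty loses a factor $2^{1-1/(2\gamma)}$.
- Learning the behavior of null statistics from their own ensemble is the idea of Efron (2004).
- The splitting of screened variables into small connected components is central to graphlet screening (Jin, Zhang and Zhang, 2014).

### 3.3. Proof of Theorem 3.1

We keep the events and notation of Section 2.2. By (C2), every edge used to form clusters is an edge of $\mathcal G$. Two selected variables that are not joined satisfy $|\Gamma_{jl}|\le2\rho$. Let $\xi_{(y)}$ be the $y$-th largest of the $|\xi_j|$, and let $q(y)$ be its nonrandom approximation from Lemma A.2.

**Step 1: clusters containing a spurious step are bounded.** Choose $\epsilon_0>0$ small, with $2\epsilon_0\tau\le q(p^{3/4})$. Use the sets $U_j$ for this tolerance, and put
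$$
S_0=\{l:|\theta_l|>\epsilon_0\tau\},\qquad F=\{l:|\xi_l|>\epsilon_0\tau\},\qquad T=T_{\epsilon_0}.
$$
For small enough $\epsilon_0$, relations (2.5), (2.6) and (2.8) imply that, for every $i\le K$,
$$
U_{\hat j_i}\cap S_0=\emptyset\quad\Longrightarrow\quad U_{\hat j_i}\cap F\ne\emptyset\ \text{ and }\ s_i\le C_1\tau. \tag{3.3}
$$
Enlarge the constant $C_1$ so that also $2\|\xi\|_\infty\le C_1\tau$.

Let $j\notin\mathcal N$ be selected, so that $B_j\cap S=\emptyset$. If a selected variable $l$ is within distance $h/2$ of $j$, then $U_l\subset B_j$. By (3.3), $U_l$ meets $F\cap B_j$. Lemma A.2(ii) bounds $|F\cap B_j|$ by a constant, and each index belongs to boundedly many sets $U_l$. So at most $C_0$ selected variables lie within distance $h/2$ of $j$, for some constant $C_0$.

A connected set that contains $j$ and has more than $C_0$ members has more than $C_0$ members within distance $C_0$ of $j$. Since $h\to\infty$, the cluster of $j$ has at most $C_0$ members. All of them have entry score at most $C_1\tau$, and none is in or adjacent to $S$.

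**Step 2: the entry score of a root.** By (2.4), we can choose $\Lambda$ so that $s_i\le C_1\tau$ forces $\hat J_{i-1}$ to contain every $j$ with $|\theta_j|>\Lambda\tau$. Let $k$ be the number of such indices. Let $\theta^\circ$ be $\theta$ with these coordinates set to zero, and put
$$
\mu=\Gamma\theta^\circ,\qquad R=1+k+H,\qquad W=\lfloor R\ell^{-17/16}\rfloor .
$$
These quantities are nonrandom. We have $\|\mu\|^2\le CH$, $R\le CK\ell$ and $|S|\le\ell^2R$. By (2.9), $|T|\le R\ell^{-2}$, and hence $|T|\le W$.

If $\|v\|_\infty\le C\tau$ and $\|v\|_1\le CK\tau$, then
$$
\sum_{l:\,|\Gamma_{jl}|\le2\rho}|\Gamma_{jl}v_l|\le C\ell^{-3/2}. \tag{3.4}
$$
When $\rho=e^{-\tau}$, this follows from the logarithmic weight in (C1). When $\rho=\ell/\sqrt n$, it follows from $\rho K\le\ell^{-2}$.

Suppose $j=\hat j_i$ is a root and $s_i\le C_1\tau$. Then $v_{i-1}-\theta^\circ$ is supported on $\hat J_{i-1}$, and its entries are $O(\tau)$. A root is joined to no earlier variable. So (2.3) and (3.4) give
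$$
s_i=|\xi_j+\mu_j|+O(1/\ell),\qquad L_{i-1}\le C(H+i\ell). \tag{3.5}
$$
If the cluster contains a spurious step, then $j$ is neither in nor adjacent to $S$. In that case (3.4) gives $\mu_j=O(1/\ell)$, and
$$
s_i=|\xi_j|+O(1/\ell). \tag{3.6}
$$

**Step 3: a long path has a large loss.** By (3.3), the variable $j$ of a genuine step either has $U_j\cap S_0\ne\emptyset$ or lies in $T$. Hence
$$
\#\{\text{genuine steps}\}\le C|S_0|+|T|\le C(k+R/\ell). \tag{3.7}
$$
Since $w_m$ vanishes on $\hat J_m$, (2.3) implies
$$
\sum_{j\in A}\xi_j^2\le CL_m+C|A|\ell^{-4}\qquad(A\subset\hat J_m). \tag{3.8}
$$
Apply this to the roots of the clusters that contain spurious steps. Each has $\xi_j^2\ge c\ell$, by (2.5) and (3.6). There are therefore at most $CL_m/\ell$ such clusters. With Step 1 and (3.7), this gives
$$
m\le C\{k+(R+L_m)/\ell\}. \tag{3.9}
$$

**Step 4: NFIC approximates the ideal criterion.** We show that, with high probability,
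$$
|\mathrm{NFIC}(m)-O_m|\le C\ell^{-1/2}L_m+C\ell W\qquad(1\le m\le K). \tag{3.10}
$$
A spurious step has $g_i\le C\ell$, by Step 1. A step in $I_m$ has $g_i\le Cf_m^2$, by (2.5) applied to it and its root.

*Suppose first that $L_m\ge m\ell^{3/2}$.* Since $\|\Gamma v_m\|^2\le CL_m$, (2.3) gives
$$
f_m^2\le C\ell+CL_m/(m\ell^4).
$$
Both penalties are then at most $C(m\ell+\ell^{-4}L_m)\le C\ell^{-1/2}L_m$. This proves (3.10) for such $m$.

*Suppose now that $L_m<m\ell^{3/2}$.* At most $C\ell^2L_m=o(m\ell^4)$ coordinates of $\Gamma v_m$ exceed $1/\ell$ in absolute value. At all other coordinates, $t_{m,j}=|\xi_j|+O(1/\ell)$. Up to $O(1/\ell)$, the floor $f_m$ thus lies between two order statistics $\xi_{(y)}$ with $y\asymp m\ell^4$. By Lemma A.2(iii) and (A.1),
$$
f_m=q(m)+O(\tau^{-1}\log\ell).
$$
Since $q(m)\asymp\tau$, it follows that $\bar f_m\le C_1\tau$ and
$$
q(m)+c\ell^{-1/4}\le\bar f_m\le q(m)+C\ell^{-1/4}. \tag{3.11}
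$$
Every gain in either penalty is now $O(\ell)$. It suffices to count the steps that appear in just one of them.

Consider a spurious step outside $I_m$. Its cluster meets the size limit, by Step 1, so its root entered above $\bar f_m$. By (3.6) and (3.11), that root has $|\xi_j|>q(m)+c\ell^{-1/4}$. If there are $y\ge1$ such roots, Lemma A.2(iii) and (A.1) give $\log(m/y)\ge c\ell^{1/4}$. Hence
$$
\#\{i\le m:\ i\text{ spurious},\ i\notin I_m\}\le C_0me^{-c\ell^{1/4}}\le m\ell^{-3}. \tag{3.12}
$$

We now distinguish three ranges of $m$.

*(a) $m\le R\ell^{-2}$.* There are at most $m\le W$ steps in all, and (3.10) follows.

*(b) $m>\ell R$.* Here (3.9) gives $L_m\ge cm\ell$. By (3.7) and (3.12), at most $Cm/\ell$ steps are misclassified. They contribute at most $Cm\le CL_m/\ell$.

*(c) $R\ell^{-2}<m\le\ell R$.* The count in (3.12) is at most $W$. It remains to count the genuine steps in $I_m$.

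Let $j=\hat j_i$ be the root of a suspect cluster. By (3.5), $L_{i-1}\le C\ell^2R$. So $t_{i-1,l}=|\xi_l|+O(1/\ell)$ for all but $C\ell^4R$ indices $l$. Because OGA takes the largest score,
$$
s_i\ge\xi_{(\lceil\ell^5R\rceil)}-O(1/\ell)\ge q(R)-O(\tau^{-1}\log\ell).
$$
On the other hand, $s_i\le\bar f_m$, and $q(m)=q(R)+O(\tau^{-1}\log\ell)$ in this range. Combining these facts with (3.5) and (3.11),
$$
\big|\,|\xi_j+\mu_j|-q(R)\big|\le C\ell^{-1/4}. \tag{3.13}
$$
This condition involves neither $m$ nor the OGA path.

If $j\in F$, every genuine member of its cluster lies in $T$, since $\ell^{1/8}\le h$. There are at most $W$ such members in total.

If $j\notin F$, then (3.13) forces $|\mu_j|\ge\epsilon_0\tau/2$. The indices with this property form a nonrandom set of size at most $CH/\ell$. By Lemma A.2(i), each satisfies (3.13) with probability at most $C\ell^{-1/4}$. Let $V$ be the number that do. Their suspect clusters contain at most $\ell^{1/8}V$ steps, and
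$$
E(\ell^{1/8}V)\le CH\ell^{-9/8}=o(R\ell^{-17/16}).
$$
By Markov's inequality, with high probability the number of these steps is at most $W$, simultaneously for all $m$ in range (c). This proves (3.10).

**Step 5: conclusion.** Apply (2.10) and (3.10) to $\hat m$ and to a minimizer of $L_m$. For each $\epsilon\in(0,1)$, with high probability,
$$
(1-\epsilon)L_{\hat m}\le(1+\epsilon)L^*+C_\epsilon\ell W. \tag{3.14}
$$

We claim that $k=O_p(L^*)$. An unselected index with $|\theta_j|>\Lambda\tau$ contributes at least one to $\|v_m\|^2$, and the selected ones are covered by (3.8). Therefore
$$
\sum_{j:\,|\theta_j|>\Lambda\tau}\min(\xi_j^2,1)\le CL^*+Ck\ell^{-4}.
$$
Fix $x\in(0,1)$. By Lemma A.2(i) and Markov's inequality, at least half of these $k$ indices have $|\xi_j|>x$, with probability at least $1-Cx-o(1)$. The claim follows.

If $W\ge1$, then $R\le2(k+H)$. Hence $\ell W\le2\ell^{-1/16}(k+H)$ in all cases, and (3.14) yields (3.2).

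Next suppose $H=O(\ell)$. For large $n$, either $W=0$ or $R\le2k$. Thus $\ell W=o_p(L^*)$, and (1.4) holds. This settles case (iii), where eventually $H=0$. It also settles case (ii), where
$$
H\le\|\theta^\circ\|_\infty\|\theta^\circ\|_1\le M\Lambda^2\ell .
$$

In case (i), $|\theta_{(j)}|\asymp\tau(k_*/j)^\gamma$ with $k_*=\lambda_n^{-1/\gamma}$. If $k_*\le1$, then $H=O(\ell)$, which has been treated. Otherwise $k\le Ck_*$ and $H\le Ck_*\ell$, and (C4) gives $k_*\le CK=o(p)$. By (3.9), there is $C_2$ such that $L_m\ge k_*\ell$ for $m>C_2k_*$. For $m\le C_2k_*$,
$$
L_m\ge\kappa^{-1}\sum_{j>C_2k_*}\theta_{(j)}^2\ge ck_*\ell .
$$
Hence $H=O_p(L^*)$, and (1.4) follows from (3.2). $\square$

## 4. Conclusions

Shibata's efficiency survives when the candidate models come from a greedy search over many more variables than observations. OGA+NFIC matches the best model on its own path to first order. It does so without knowing the kind of sparsity, the scale of the noise or the serial dependence. Its penalty depends on how each variable entered, and not only on how many entered.

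The result has limits. Condition (C1) excludes pervasive common factors, which the rate theory of Ing (2020) allows, and (C3) asks for more than concentration. Outside the three cases of Theorem 3.1, we have not removed the remainder $o_p(H)$. The powers of $\log p$ in NFIC were chosen to keep the proof short, and we make no claim about their finite-sample performance.

## Appendix

### A1. Locality of Population Regressions

Recall the vector $u(j,J)$ from the proof of Theorem 2.1.

**Lemma A.1.** *Assume (C1). For each $\epsilon>0$ there are $x\in(0,1)$ and an integer $r$, depending only on $\epsilon$ and $\kappa$, with the following property. Let $U_j$ be the ball of radius $r$ about $j$ in the graph that joins $a$ and $b$ when $|\Gamma_{ab}|>x$. Then $|U_j|\le(\kappa/x)^r$. For all $J$ and $j\notin J$, the vector $u=u(j,J)$ satisfies*
$$
\sum_{l\notin U_j}\{|u_l|+|(\Gamma u)_l|\}\le\epsilon .
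$$

**Proof.** We use the exponential weighting of Combes and Thomas (1973). Let $A$ retain the entries of $\Gamma$ that exceed $x$ in absolute value. Each row has at most $\kappa/x$ such entries, which bounds $|U_j|$. Also
$$
\|\Gamma-A\|_\infty\le\eta:=\kappa/\log^4(e/x).
$$
For small $x$, it follows that $\|A_J^{-1}\|_\infty\le2\kappa$. Define $u'$ from $A$ as $u$ was defined from $\Gamma$. Row and column sums agree for symmetric matrices, so
$$
\|u-u'\|_1+\|\Gamma u-Au'\|_1\le C\eta .
$$

Let $b=1+1/(4\kappa^2)$. Let $D$ be diagonal with $D_{ll}=b^{\min\{\mathrm{dist}(j,l),r\}}$, and put $A'=DAD^{-1}$. Then $|A'-A|\le(b-1)|A|$ entrywise. So $A'-A$ has $\ell_1$ operator norm at most $1/(4\kappa)$, and $(A'_J)^{-1}$ has $\ell_1$ operator norm at most $4\kappa$.

Since $(Du')_J=-(A'_J)^{-1}A'_{Jj}$ and $DAu'=A'Du'$, we obtain $\|Du'\|_1+\|DAu'\|_1\le C$. The sum in the lemma is therefore at most $C(\eta+b^{-r})$. Take $x$ small and $r$ large. $\square$

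### A2. Extremes of the Noise

Let $\bar\Phi$ be the standard normal tail, and put $N(x)=\sum_j2\bar\Phi(x/\Omega_{jj}^{1/2})$. Define $q(y)$ by $N(q(y))=y$. Mills' ratio gives $-(\log N)'(x)\asymp\tau$ for $x\asymp\tau$. Hence, for $p^{-1}\le y\le y'\le p^{4/5}$,
$$
q(y)\asymp\tau,\qquad q(y)-q(y')\asymp\tau^{-1}\log(y'/y). \tag{A.1}
$$

**Lemma A.2.** *Assume (C1) and (C3), and fix $\epsilon>0$.*

*(i) For large $n$ and all $j$, $P(|\xi_j|>\epsilon\tau)\le p^{-c_\epsilon}$. Also $P(\xi_j\in I)\le C(|I|+\ell^{-2})$ for every interval $I$.*

*(ii) There is a constant $d$ such that, with high probability, no $B_j$ contains $d$ indices with $|\xi_l|>\epsilon\tau$.*

*(iii) With high probability, $|\xi_{(y)}-q(y)|\le C\tau^{-1}\log\ell$ for all integers $1\le y\le p^{3/4}$.*

**Proof.** Part (i) is immediate from the coupling in (C3).

For (ii), fix a set of $d$ indices. The probability that all have $|\xi_l|>\epsilon\tau$ is at most
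$$
P(\kappa\chi_d^2>d\epsilon^2\ell/4)+p^{-d}\le C_dp^{-c_\epsilon d}.
$$
By (2.1), only $p^{1+o(1)}$ such sets lie in some $B_j$. Choose $d>2/c_\epsilon$.

For (iii), let $x=q(y)$ with $p^{-1}\le y\le p^{4/5}$. Put $\hat N(x)=\#\{j:|\xi_j|>x\}$ and $\pi_j=2\bar\Phi(x/\Omega_{jj}^{1/2})$. We have $\pi_j\ge p^{-C}$, and shifting $x$ by $\ell^{-2}$ changes $\pi_j$ by a factor $1+O(\ell^{-3/2})$. So (C3), with $d$ large, gives
$$
P(|\xi_j|>x)=\pi_j\{1+O(\ell^{-3/2})\}.
$$

Suppose $|\Omega_{jl}|\le\ell^{-3}$. For any fixed $C'$, the joint normal density on $[-C'\tau,C'\tau]^2$ is within a factor $1+O(\ell^{-2})$ of the product of its marginals. Taking $C'$ and $d$ large gives
$$
P(|\xi_j|>x,\ |\xi_l|>x)\le\pi_j\pi_l\{1+O(\ell^{-3/2})\}.
$$
Since $\sum_l\Omega_{jl}^2\le\kappa^2$, each $j$ has at most $\kappa^2\ell^6$ partners $l$ with $|\Omega_{jl}|>\ell^{-3}$. Thus
$$
E\hat N(x)=y\{1+O(\ell^{-3/2})\},\qquad\operatorname{Var}\hat N(x)\le C\ell^6y+C\ell^{-3/2}y^2 .
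$$

For $1\le y\le2p^{3/4}$, the inequalities of Markov and Chebyshev now give
$$
P\{\hat N(q(y/\ell^2))\ge y\}\le C\ell^{-2},\qquad P\{\hat N(q(y\ell^8))<y\}\le C\ell^{-3/2}.
$$
Sum over the $O(\ell)$ powers of two in this range. With high probability, $q(y\ell^8)\le\xi_{(y)}\le q(y/\ell^2)$ for all of them. Monotonicity and (A.1) complete the proof. $\square$

### A3. Proof of Proposition 3.1

Here $\theta_j=\tau(k_*/j)^\gamma$, with $k_*=p^{1/(2a\gamma)+o(1)}=o(K)$. So (C4) holds. Put
$$
b=\{2-1/(a\gamma)\}^{1/2},\qquad x_0=b^{-1/\gamma}.
$$
By Lemma A.2, $\xi_{(y)}=\{b+o_p(1)\}\tau$ whenever $y=k_*p^{o(1)}$. Also $|S|=k_*p^{o(1)}$. For each $\epsilon>0$, only $o_p(k_*)$ indices of $S$ have $|\xi_j|>\epsilon\tau$.

Since $\Gamma=I$, (2.3) gives $w_{m,j}=\theta_j+\xi_j+o(s_{m+1})$ for unselected $j$. It gives $v_{m,j}=-\xi_j+o(s_{m+1})$ for selected $j$. Up to a uniform factor $1+o(1)$, OGA therefore takes variables in decreasing order of $|\theta_j+\xi_j|$, and its gains are the squares of these values.

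Let $m=\lceil xk_*\rceil$. Apart from $o_p(k_*)$ indices, $\hat J_m$ consists of two groups. The first is $\{j\le\min(x,x_0)k_*\}$. The second contains $(x-x_0)_+k_*$ indices outside $S$, each with $|\xi_j|=\{b+o_p(1)\}\tau$. Also $\|v_m\|_\infty=O_p(\tau)$, by (2.4). Hence, in probability and uniformly for $x$ in compact subsets of $(0,\infty)$,
$$
\frac{g_m}{\ell}\to\max(x^{-2\gamma},b^2),\qquad
\frac{L_m}{k_*\ell}\to\frac{\min(x,x_0)^{1-2\gamma}}{2\gamma-1}+b^2(x-x_0)_+ .
$$
Small $x$ cannot minimize the loss, because $L_m\ge\sum_{j>m}\theta_j^2$. Large $x$ cannot either, by (3.9). So
$$
L^*/(k_*\ell)\to x_0^{1-2\gamma}/(2\gamma-1).
$$

In the rescaled units, the increment of $n\,\mathrm{HDAIC}$ at step $m$ is
$$
-(1+s_am\ell/n)g_m+s_a\ell\|r_{m-1}\|^2/n .
$$
We have $\|r_m\|^2/n=O_p(1)$ uniformly in $m$. For fixed $x>0$ and $xk_*\le m\le K$,
$$
v_m^\top\hat\Gamma v_m\le\|v_m\|_1\|\hat\Gamma v_m\|_\infty=O_p(K\ell)=o_p(n).
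$$
So $\|r_m\|^2/n\to\sigma^2/\omega_0^2$ uniformly on that range.

If $s_a>s^*$, the signs of the increments show that $\tilde m/k_*\to x$, where $x^{-2\gamma}=s_a\sigma^2/\omega_0^2$. The loss ratio then tends to
$$
(x/x_0)^{1-2\gamma}=(s_a/s^*)^{1-1/(2\gamma)} .
$$
If $s_a<s^*$, then for each fixed $x$ the increments are negative up to $xk_*$, with high probability. Thus $\tilde m/k_*\to\infty$, and (3.9) shows that the ratio diverges. $\square$
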